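# Beating the Massart Noise Rate Requires Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspaces with Massart noise of rate at most $\eta$ can be learned efficiently to error arbitrarily close to $\eta$. We show that every statistical query (SQ) algorithm that does better contains a learner for *adversarial* noise. Suppose it achieves error $0.99\eta$ whenever $\mathrm{OPT}\le\zeta\eta$. A black-box, worst-case reduction turns it into a distribution-free agnostic learner for affine subspaces, with approximation ratio $1/\zeta$ up to a logarithmic factor and with polynomial overhead. For conjunctions the reduction stays inside the class. Below the noise rate, the Massart assumption therefore gives SQ algorithms for conjunctions essentially no advantage over agnostic learners.

The same construction shows unconditionally that error $0.99\eta$ is SQ-hard for unweighted majorities on the Boolean cube, for every bound $M^{-o(1)}$ on $\mathrm{OPT}$, where $M$ is the dimension. We also show that matching algorithms would imply new rigidity bounds for all Hadamard matrices, or a quasipolynomial-time distribution-free learner for $\mathsf{AC}^0$.

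## 1 Introduction

A halfspace is a function $f\colon\mathbb R^M\to\{-1,1\}$ that equals $1$ exactly when $\langle w,x\rangle\ge\theta$. A learner has access to a distribution $D$ over labeled examples $(x,y)$. It seeks a hypothesis $h$, not necessarily a halfspace, with small error
$$\mathrm{err}(h)=\mathbb P_{(x,y)\sim D}[h(x)\ne y].$$
We write $\mathrm{OPT}$ for the least error in the target class. Nothing is assumed about the distribution of $x$. This paper asks what a bound on the label noise is worth once the learner aims for an error below that bound.

**Adversarial and Bounded Noise.** In the *agnostic* model [KSS94], $D$ is arbitrary. A learner has *ratio* $R$ if it achieves error $R\cdot\mathrm{OPT}+\xi$ for any given $\xi>0$. Even for conjunctions of $n$ variables, the best published polynomial-time ratio is $O(n^{1/3+\delta})$ for fixed $\delta>0$ [ABS10]. Ratio $1$ is achievable in time $2^{\tilde O(n^{1/3})}$ [DKR25]. The following model [S88, MN06] restricts the adversary.

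**Definition 1.1.** Let $0<\eta\le1/2$. A distribution $D$ is *$\eta$-Massart* with respect to $f$ if $\mathbb P[y\ne f(x)\mid x]\le\eta$ for almost every $x$.

For $\eta<1/2$, halfspaces can then be learned to error $\eta+\xi$ in polynomial time [DGT19, CKMY20]. Since $\mathrm{OPT}$ may be far smaller than $\eta$, we consider the following modest goal.

**Definition 1.2.** Let $0<\epsilon,\zeta\le 1/2$. An algorithm *$(\eta,\epsilon,\zeta)$-learns* a class if it achieves error at most $(1-\epsilon)\eta$ with probability at least $2/3$ on every distribution that is $\eta$-Massart with respect to a member of the class and has $\mathrm{OPT}\le\zeta\eta$.

One way to meet this goal is to ignore the Massart condition and run an agnostic learner of ratio $1/(4\zeta)$. One would hope that the condition allows something better.

**Statistical Query Algorithms and Known Lower Bounds.** An SQ algorithm [K98] learns about $D$ only through approximate expectations of bounded functions. Chen, Koehler, Moitra and Yau [CKMY20] showed that efficient SQ algorithms cannot reach error $\mathrm{OPT}+\xi$ for Massart halfspaces. Diakonikolas and Kane [DK20] ruled out error below a constant multiple of $\eta$. Nasser and Tiegel [NT22] obtained the sharp constant, with a lower bound of $M^{\Omega(l)}$ for
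$$l=\frac{\log M}{(\log\log M)^3\log(1/\mathrm{OPT})}.$$
Hardness for general algorithms follows from subexponential hardness of LWE [DKMR22].

These results concern particular hard instances, and they leave two ranges open. They allow a quasipolynomial-time algorithm. They also say nothing about polynomially small $\mathrm{OPT}$, down to the easy range $\mathrm{OPT}=O(\log M/M)$ pointed out in [NT22]. A reduction, by contrast, applies to all values of the parameters.

### 1.1 Results

A *flat* is an affine subspace, possibly empty, viewed as the classifier that equals $1$ on it and $-1$ elsewhere. Flats include conjunctions, exact threshold functions and, after a monomial embedding, level sets of polynomials. Our main result is the following (see Theorem 4.1).

**Theorem 1.3 (Informal version).** *Fix $\eta$ and $\epsilon$. Suppose an SQ algorithm $(\eta,\epsilon,\zeta)$-learns halfspaces in dimension $(n+1)^2$ in time $T$ with tolerance $1/T$. Then flats in $\mathbb R^n$ can be learned agnostically, under every distribution, with ratio $O(\log T/\zeta)$ in time $\mathrm{poly}(T,n,1/\xi)$.*

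*The same holds with both classes replaced by monotone conjunctions on $\{0,1\}^n$.*

We make three remarks.

- For conjunctions, and hence for disjunctions, this is a converse to the trivial approach above. Whatever an SQ algorithm achieves in the sense of Definition 1.2, an agnostic learner achieves too, at the price of a logarithmic factor in $\zeta$.
- The reduction assumes nothing about the agnostic instance. Its errors may be deterministic and may lie on both sides of the target.
- The given algorithm must be an SQ algorithm. The learner we build from it uses labeled examples.

A *majority function* on $\{-1,1\}^M$ is $\mathrm{sign}(\sum_{i\in I}z_i)$ for a set $I$ of odd size. The construction behind Theorem 1.3 also gives an unconditional bound (see Theorem 5.1).

**Theorem 1.4 (Informal version).** *Fix $\eta\in(0,1/2]$ and let $\zeta=M^{-o(1)}$. No SQ algorithm with polynomially many queries of inverse-polynomial tolerance $(\eta,1/\log M,\zeta)$-learns majority functions.*

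Majority functions have margin at least $1/M$. So the error $\eta$ achieved by the large-margin learners of [DGT19, CKST24] is optimal for efficient SQ algorithms.

In Section 6 we show what an SQ algorithm in either open range would imply. Polynomial complexity at $\zeta=M^{-c}$ with $c<1/2$ would improve the Kashin–Razborov rigidity bound [KR98] by a polynomial factor for every Hadamard matrix. Quasipolynomial time, even at $\zeta=1/\mathrm{polylog}\,M$, would give a quasipolynomial-time distribution-free learner for $\mathsf{AC}^0$.

We do not settle either range. Nor do we reduce from agnostic learning of general halfspaces. For halfspaces, our result places the Massart problem between agnostic learning of flats and agnostic learning of halfspaces.

## 2 Techniques

Let $B$ and $A$ be the distributions of the positively and negatively labeled examples of an agnostic instance with target $f$. A halfspace can test whether *all* members of a tuple lie on a flat, by summing squared residuals. The dimension needed does not grow with the length of the tuple.

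We first bundle logarithmically many examples with the same label. A negative bundle then passes the test with negligible probability, while a positive bundle usually passes. So we may assume that $A$ gives no mass to $\{f=1\}$.

The remaining errors are the points drawn from $B$ with $f=-1$. Their labels may be wrong with probability one, and no reduction can be expected to recognize them. To reduce their flipping probability, we pass to $t$-tuples. Let $C$ be the restriction of $B$ to $\{f=1\}$. Draw positive tuples from $B^{\otimes t}$, and draw negative tuples from
$$A_t=B^{\otimes t}+\frac1t\sum_{i=1}^t C^{\otimes(i-1)}\otimes(A-B)\otimes C^{\otimes(t-i)}.\tag{2.1}$$
A tuple from $B^{\otimes t}$ with no erroneous entry is subtracted by all $t$ summands and disappears. Any other tuple is subtracted by at most one summand, so it keeps a $1-1/t$ fraction of its mass. Giving the positive class weight $(1-1/t)\eta$ therefore produces $\eta$-Massart noise.

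We cannot sample $A_t$, because $C$ depends on $f$. Instead we run the SQ algorithm as if negative tuples were also drawn from $B^{\otimes t}$. On that distribution no hypothesis has error much below $\eta$. Hence one of the queries, or the final hypothesis, must distinguish $A_t$ from $B^{\otimes t}$.

Every summand in (2.1) has a factor $A-B$, and $C\le B$. So if we fill all other entries with samples from $B$, the distinguishing function separates $A$ from $B$ with noticeable probability. This is a weak learner, and boosting completes the reduction.

### 2.1 Comparison with [NT22]

The proofs in [DK20, NT22] construct two univariate distributions that match many Gaussian moments and satisfy a pointwise inequality. The inequality gives the Massart condition, and its sharpness determines the constant in front of $\eta$. We take from [NT22] the use of such an inequality together with unbalanced labels. Our contribution is (2.1), which creates the inequality from any one-sided instance.

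The resulting lower bound covers Boolean examples, polynomial margin and smaller $\mathrm{OPT}$. It is weaker in one respect. It rules out error $(1-1/\log M)\eta$, whereas [NT22] rules out even a superpolynomially small improvement on $\eta$.

Several other ingredients are known. Approximating a parity by a polynomial on the middle layers of the cube appears in [D16, AW17], and [D16] also bundles examples. The hybrid argument resembles those used to derive learners from refuters [V17, KL18]. The loss exponential in the tuple length in Lemma 5.2 is familiar from queries on tuples [BKW03].

## 3 Preliminaries

Logarithms are natural unless a base is shown. For measures, $\mu\le\nu$ means $\mu(S)\le\nu(S)$ for every measurable $S$.

A query is a function $\phi(x,y)\in[-1,1]$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of $\mathbb E_D\phi$. An SQ algorithm must succeed against every such oracle, so we may always decrease $\tau$. Its running time includes the time to evaluate each query and its hypothesis at one point.

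**Definition 3.1.** Let $\mathcal C$ and $\mathcal H$ be classes on domains $X$ and $Y$. A map $\Phi\colon X^k\to Y$ is an *AND-embedding of length $k$* if for every $f\in\mathcal C$ there is $h\in\mathcal H$ such that
$$h(\Phi(x_1,\dots,x_k))=1\iff f(x_1)=\dots=f(x_k)=1.$$

Two examples exist for every length.

- Coordinatewise AND embeds monotone conjunctions into themselves.
- Let $\bar x=(x,1)$. The map $\Phi=\sum_i\bar x_i\bar x_i^{\mathsf T}$ embeds flats in $\mathbb R^n$ into halfspaces in dimension $(n+1)^2$. Indeed, for the flat $\{x:W\bar x=0\}$, the quantity $\langle-W^{\mathsf T}W,\Phi\rangle=-\sum_i\|W\bar x_i\|^2$ is nonnegative exactly when every $x_i$ lies on the flat.

Suppose a distribution $D^*$ on $X^k\times\{-1,1\}$ is $\eta$-Massart with respect to $h\circ\Phi$. Then its image $\Phi(D^*)$ is $\eta$-Massart with respect to $h$, with the same error, because conditioning on $\Phi(x)$ only averages flipping probabilities. We identify a query $\phi$ to $\Phi(D^*)$ with the query $\phi(\Phi(x),y)$ to $D^*$.

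**Fact 3.2 (Smooth boosting [S03, G03]).** *There is an algorithm that takes $\kappa,\gamma>0$ and examples from an arbitrary labeled distribution $D$, and calls a weak learner $\mathrm{poly}(1/\kappa,1/\gamma)$ times. Each call is on a distribution $D'\le O(1/\kappa)\cdot D$, sampled by rejection. If every call returns a hypothesis of error at most $1/2-\gamma$, then with high probability the output has error at most $\kappa$ on $D$.*

## 4 Hardness Result

We now prove the full version of Theorem 1.3.

**Theorem 4.1.** *Suppose $\mathcal C$ has polynomial-time AND-embeddings of every length into $\mathcal H$. Suppose an SQ algorithm $(\eta,\epsilon,\zeta)$-learns $\mathcal H$ in time $T$ with tolerance $\tau\le\epsilon\eta$. Then there is an algorithm that, given $\xi>0$ and examples from any labeled distribution, with high probability outputs a hypothesis of error*
$$O\!\left(\frac{\log(1/\tau)}{\epsilon\zeta}\right)\cdot\inf_{f\in\mathcal C}\mathrm{err}(f)+\xi .$$
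*Its running time is polynomial in $T$, $1/\tau$, $1/\xi$ and the size of an example.*

We use the following notation throughout. Let $D$ be a labeled distribution, and let $D_+$ and $D_-$ be the laws of $x$ given $y=1$ and $y=-1$. For $f\in\mathcal C$ put
$$a=D_-(f=1),\qquad b=D_+(f=-1).$$
For integers $s\ge1$ and $t\ge2$, let $k=st$ and $p=(1-1/t)\eta$. Index the entries of a tuple in $X^k$ by $l=(i,j)\in[t]\times[s]$. Let $F\colon X^k\to\{-1,1\}$ equal $1$ exactly when $f=1$ on all entries.

For $l=(i,j)$, let $Q_l$ be the product distribution on the other $k-1$ entries that uses $D_-$ in positions $(i,j')$ with $j'<j$, and $D_+$ elsewhere.

Finally, let $D^0$ draw $x\sim D_+^{\otimes k}$ and, independently, a label with $\mathbb P[y=1]=p$. Since $p\le1/2$, every hypothesis has error at least $p$ on $D^0$.

The next proposition is proved in Section 4.1.

**Proposition 4.2.** *If $a<1$, there is a distribution $D^*$ on $X^k\times\{-1,1\}$ with the following properties.*

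1. *It is $\eta$-Massart with respect to $F$, and $\mathrm{err}(F)=p\,(1-(1-b)^k)\le\eta kb$.*
2. *Every query $\phi$ satisfies*
$$\bigl|\mathbb E_{D^*}\phi-\mathbb E_{D^0}\phi\bigr|\le2a^s+\frac1t\sum_l\ \mathbb E_{x_{-l}\sim Q_l}\left|\int\phi(x,-1)\,d(D_+-D_-)(x_l)\right|.$$

We use it to extract a weak hypothesis. Write $\pi=\mathbb P_D[y=1]$.

**Lemma 4.3.** *Let $\mathcal A$ be an SQ algorithm with time $T$ and tolerance $\tau\le 1$, and let $\Phi$ be a polynomial-time AND-embedding of length $k$. There is a procedure that uses examples from $D$, does not know $f$, and with probability $1-\delta$ finds a hypothesis of error at most $1/2-\tau/(64s)$ in each of the following cases:*

1. *$|2\pi-1|\ge\tau/(16s)$;*
2. *$a^s\le\tau/16$, and on $\Phi(D^*)$ the algorithm $\mathcal A$ achieves error at most $p-\tau/2$ with probability at least $2/3$.*

*Its running time is polynomial in $T$, $k$, $1/\tau$, $\log(1/\delta)$ and the size of an example.*

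*Proof.* The procedure builds a list of candidates, which includes the two constants, and returns the best one on a fresh sample. It suffices to list a candidate $g$ with $\mathbb E[yg(x)]\ge\tau/(16s)$, that is, with error at most $1/2-\tau/(32s)$.

In the first case a constant works. All sampling below is stopped after a polynomial number of draws, so unbalanced labels do not affect the running time. Assume now that the first case fails and the second holds. Then $D_+$ and $D_-$ can be sampled efficiently.

*Finding a distinguishing query.* Run $\mathcal A$ for at most $T$ steps, answering each query by an empirical mean over fresh samples from $D^0$. Use enough samples that, with probability $9/10$, all answers are within $\tau/2$ of the expectations under $D^0$. Record all queries. If $\mathcal A$ outputs a hypothesis $h$, also record the query $\mathbf 1[h(\Phi(x))\ne y]$. We claim that with probability at least $1/2$ some recorded $\phi$ satisfies
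$$\bigl|\mathbb E_{D^*}\phi-\mathbb E_{D^0}\phi\bigr|\ge\tau/2.\tag{4.1}$$

Consider a second run with the same randomness. Its oracle returns the empirical answer when that is within $\tau$ of the expectation under $D^*$, and returns the exact expectation otherwise. This is a valid oracle, so the second run achieves error at most $p-\tau/2$ with probability at least $2/3$.

Suppose this happens and all estimates in the first run are accurate. This has probability at least $2/3-1/10>1/2$. If no query of the first run satisfies (4.1), the two runs coincide. Then $h$ has error at most $p-\tau/2$ on $D^*$ and at least $p$ on $D^0$, so the last recorded query satisfies (4.1). This proves the claim.

*Restricting the query.* Fix a $\phi$ satisfying (4.1). Choose $l$ uniformly, draw $x_{-l}\sim Q_l$, and draw $\theta$ uniformly from $[-1,1]$. Define
$$g(x_l)=\mathrm{sign}(\phi(x,-1)-\theta),\qquad \Delta=\left|\int g\,d(D_+-D_-)\right|.$$
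We have $\mathbb E_\theta\,g(x_l)=\phi(x,-1)$. Jensen's inequality and Proposition 4.2 therefore give
$$\mathbb E\Delta\ge\frac{\tau/2-2a^s}{s}\ge\frac{3\tau}{8s}.$$
Since $\Delta\le2$, it follows that $\Delta\ge\tau/(4s)$ with probability at least $\tau/(16s)$. Moreover,
$$\mathbb E[yg(x)]=\frac12\int g\,d(D_+-D_-)+\Bigl(\pi-\frac12\Bigr)\int g\,d(D_++D_-).$$
On the event $\Delta\ge\tau/(4s)$, we thus get
$$|\mathbb E[yg(x)]|\ge\frac{\tau}{8s}-|2\pi-1|\ge\frac{\tau}{16s}.$$

The procedure applies this random restriction to every recorded query and lists both $g$ and $-g$. It repeats the whole experiment $O((s/\tau)\log(2/\delta))$ times. ∎

*Proof of Theorem 4.1.* Set
$$s=\lceil\log_2(16/\tau)\rceil,\qquad t=\lceil2/\epsilon\rceil,\qquad\alpha=\frac{\zeta}{4st}.$$
We claim that the procedure of Lemma 4.3 succeeds whenever some $f\in\mathcal C$ has error at most $\alpha$.

If the first case of the lemma fails, then $\pi\in[1/4,3/4]$. Hence $a,b\le4\alpha\le1/2$, and $a^s\le\tau/16$. By Proposition 4.2, $\Phi(D^*)$ is $\eta$-Massart with $\mathrm{OPT}\le\eta kb\le\zeta\eta$. With probability at least $2/3$, the given algorithm therefore achieves error at most
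$$(1-\epsilon)\eta\le p-\epsilon\eta/2\le p-\tau/2.$$
So the second case of the lemma holds, which proves the claim.

Now apply Fact 3.2 with $\gamma=\tau/(64s)$. On every distribution used by the booster, $f$ has error $O(\mathrm{err}_D(f)/\kappa)$. This is at most $\alpha$ once $\kappa$ exceeds a constant multiple of $\mathrm{err}_D(f)/\alpha$. Run the booster for all powers of two $\kappa\in[\xi/4,1]$, and keep the best output on a fresh sample. Its error is $O(\mathrm{err}_D(f)/\alpha)+\xi$. ∎

### 4.1 Hard Distributions

*Proof of Proposition 4.2.* View a tuple as $t$ blocks in $X^s$. Call a block *good* if $f=1$ on all its entries, and *bad* otherwise. Let
$$B=D_+^{\otimes s},\qquad\bar A=D_-^{\otimes s}.$$
Let $C$ be the unnormalized restriction of $B$ to good blocks. Let $A$ be $\bar A$ conditioned on the block being bad. Good blocks have $\bar A$-mass $a^s$, so $\|A-\bar A\|_1=2a^s$.

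Define $A_t$ by (2.1). Its total mass is one, since $A-B$ has total mass zero. Write $A_t=B^{\otimes t}-R+R'$, where
$$R=\frac1t\sum_i C^{\otimes(i-1)}\otimes B\otimes C^{\otimes(t-i)},\qquad R'=\frac1t\sum_iC^{\otimes(i-1)}\otimes A\otimes C^{\otimes(t-i)}.$$
The $i$-th summand of $R$ is the restriction of $B^{\otimes t}$ to the event that every block other than the $i$-th is good. Therefore
$$\frac{dR}{dB^{\otimes t}}=\begin{cases}1&\text{if no block is bad},\\ 1/t&\text{if exactly one block is bad},\\ 0&\text{otherwise}.\end{cases}$$
The measure $R'$ is nonnegative and is carried by tuples with exactly one bad block. It follows that $A_t$ is a probability distribution, and that
$$A_t=0\ \text{ on }\{F=1\},\qquad A_t\ge(1-1/t)\,B^{\otimes t}\ \text{ on }\{F=-1\}.$$

Define $D^*$ as follows. With probability $p$, output $(x,1)$ with $x\sim B^{\otimes t}$. Otherwise output $(x,-1)$ with $x\sim A_t$.

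On $\{F=1\}$ the label is always correct. On $\{F=-1\}$ the flipping probability is at most
$$\frac{p}{p+(1-p)(1-1/t)}\le\frac p{1-1/t}=\eta.$$
The error of $F$ is $p\,B^{\otimes t}(F=-1)=p(1-(1-b)^k)$. This proves the first property.

For the second property, note that
$$\mathbb E_{D^*}\phi-\mathbb E_{D^0}\phi=(1-p)\int\phi(x,-1)\,d(A_t-B^{\otimes t}).$$
In the $i$-th summand of (2.1), integrate over the $i$-th block first and take absolute values. Then use $C\le B$ in the other blocks, and replace $A$ by $\bar A$. This gives
$$\bigl|\mathbb E_{D^*}\phi-\mathbb E_{D^0}\phi\bigr|\le2a^s+\frac1t\sum_i\ \mathbb E_{B^{\otimes(t-1)}}\left|\int\phi(x,-1)\,d(\bar A-B)\right|,$$
where the inner integral is over the $i$-th block. Finally, substitute
$$\bar A-B=\sum_{j=1}^sD_-^{\otimes(j-1)}\otimes(D_--D_+)\otimes D_+^{\otimes(s-j)}$$
and apply the triangle inequality. ∎

## 5 Unconditional Lower Bound

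This section proves the full version of Theorem 1.4.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. Let $1/M\le\eta\le1/2$, $1/\log M\le\epsilon\le1/2$ and $0<\zeta\le1/2$. Suppose that*
$$\ell=\frac{\log M}{\log(1/(\epsilon\zeta))}$$
*is at least a sufficiently large constant, and put $\tau=M^{-c\ell/\log\ell}$. No SQ algorithm making at most $1/\tau$ queries of tolerance $\tau$ can $(\eta,\epsilon,\zeta)$-learn majority functions on $\{-1,1\}^M$.*

We need a counterpart of Lemma 4.3 that counts queries. Its proof is in Appendix A.

**Lemma 5.2.** *Let $\chi_1,\dots,\chi_N\colon X\to\{-1,1\}$ be pairwise orthogonal and have mean zero under a distribution $U$. Let $\tau\le\epsilon\eta$, $t=\lceil2/\epsilon\rceil$ and $k=st$. Suppose that for each $v$ there is $f_v\in\mathcal C$ whose errors $a,b$ with respect to $D_\pm=(1\pm\chi_v)U$ satisfy $a^s\le\tau/16$ and $kb\le\zeta$. Suppose also that $\mathcal C$ has an AND-embedding of length $k$ into $\mathcal H$. If an SQ algorithm $(\eta,\epsilon,\zeta)$-learns $\mathcal H$ with $q$ queries of tolerance $\tau$, then*
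$$q+1\ge\frac{N\tau^2}{96\,k^24^k}.$$

*Proof of Theorem 5.1.* For a small absolute constant $c_1>0$, set
$$L=\lceil\log(1/(\epsilon\zeta))\rceil,\quad K=\lfloor c_1\ell/\log\ell\rfloor,\quad r=2KL,\quad d=2r+1,\quad m=4K^2r.$$
Since $\ell$ is large, $K\ge2$. We take $s=1$, so $k=t\le3/\epsilon$.

Let $U$ be uniform on $\{-1,1\}^m$. For $v\subseteq[m]$ of size $4Kr$, let $\chi_v(x)=\prod_{i\in v}x_i$. These functions are orthogonal and have mean zero. Their number is $N\ge K^{4Kr}$.

*The targets.* Put $u=\frac14\sum_{i\in v}x_i$. Then $u\in\frac12\mathbb Z$, and $u$ is an integer exactly when $\chi_v=1$. Define
$$P_v(x)=4^d\binom{u+r}{d}=\frac{4^d}{d!}\prod_{j=-r}^r(u-j).$$
Let $f_v(x)=1$ exactly when $P_v(x)=0$, that is, when $\chi_v=1$ and $|u|\le r$. Then $a=0$. Hoeffding's inequality gives
$$b\le2\,U(|u|>r)\le4e^{-2r/K}\le4(\epsilon\zeta)^4.$$
Hence $kb\le12\epsilon^3\zeta^4\le\zeta$.

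*The embedding.* For $z\in\frac12\mathbb Z$, the number $4^d\binom zd$ is a coefficient of the power series $(1+4\lambda)^z$. This series is an integer power of $\sqrt{1+4\lambda}$, which has integer coefficients and constant term one. So $P_v$ is integer-valued. Each factor $|u-j|$ is at most $Kd$, and $d!\ge(d/e)^d$, so $|P_v|\le(4eK)^d$.

An integer-valued function of degree at most $2d$ on the cube has integer coefficients as a multilinear polynomial in the variables $(1-x_i)/2$. Consequently
$$-2^{2d}P_v(x)^2=\sum_{|S|\le2d}c_{v,S}\prod_{i\in S}x_i$$
with integers $c_{v,S}$. Fourier coefficients are bounded by the supremum norm, so $|c_{v,S}|\le W:=\lceil(8eK)^{2d}\rceil$.

For each of the $t$ entries of a tuple and each monomial of degree at most $2d$, let $\Phi$ list $W$ copies of the monomial and $W$ copies of its negation. Add one coordinate equal to $1$. Select that coordinate, together with $|c_{v,S}|$ copies of the appropriate sign for each entry and each $S$. The selected coordinates sum to
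$$1-2^{2d}\sum_{l=1}^tP_v(x_l)^2.$$
This integer is odd, and it is positive exactly when $f_v(x_l)=1$ for all $l$. So $\Phi$ is an AND-embedding into majority functions.

The number of coordinates is at most
$$1+2tW(eK^2)^{2d}=\exp(O(KL\log K)).$$
We have $KL\log K=\Theta(c_1\log M)$. For small $c_1$ the number of coordinates is therefore at most $M$, and we pad with constants.

*The count.* We have $\log N\ge8K^2L\log K=\Omega((\ell/\log\ell)\log M)$. Choose $c$ so that $N\ge\tau^{-4}$. For large $\ell$ we have $\tau\le M^{-5}\le\epsilon\eta$. Since $t\le2\log M+1$, we also have $96t^24^t\le M^4$. Lemma 5.2 now gives
$$q+1\ge\tau^{-2}M^{-4}>1/\tau+1.\qquad∎$$

## 6 Consequences of Faster Algorithms

In this section $\eta$ and $\epsilon$ are constants. We begin with polynomially small $\mathrm{OPT}$. The first statement places no bound on running time.

**Corollary 6.1.** *Let $c>0$ and $C\ge1$. Suppose that for all large $M$, halfspaces in $\mathbb R^M$ can be $(\eta,\epsilon,M^{-c})$-learned with $M^C$ queries of tolerance $M^{-C}$. Then for all large $r$ and all $N\ge r^{7C}$, every $N\times N$ Hadamard matrix differs from every real matrix of rank at most $r$ in $\Omega(N^2/r^{2c})$ entries.*

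The bound of [KR98] for general Hadamard matrices is $\Omega(N^2/r)$.

*Proof.* Put $M=(r+1)^2$, $\zeta=M^{-c}$, $s=\lceil(C+1)/c\rceil$, $t=\lceil2/\epsilon\rceil$ and $\alpha=\zeta/(4st)$. Suppose a Hadamard matrix $H$ differs in at most $\alpha N^2$ entries from a matrix with entries $\langle w_v,z_x\rangle$, where $w_v,z_x\in\mathbb R^r$.

Multiply the columns of both matrices by signs so that the first row of $H$ is constant. The other rows are then orthogonal and have mean zero. At least $N/2-1$ of them have at most $2\alpha N$ differing entries.

For each such row $v$, let $f_v(x)=1$ exactly when $\langle w_v,z_x\rangle=1$. Then $a,b\le4\alpha$. Hence $stb\le\zeta$ and $a^s\le M^{-C-1}\le M^{-C}/16$. The functions $f_v$ are flats in $z_x$, so they AND-embed into halfspaces in $\mathbb R^M$.

Since $k=st$ is constant, Lemma 5.2 gives $N=O(M^{3C})=O(r^{6C})$. This contradicts $N\ge r^{7C}$ for large $r$. ∎

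Next we consider an algorithm whose running time is quasipolynomial, like the lower bounds.

**Corollary 6.2.** *Suppose an SQ algorithm $(\eta,\epsilon,1/\mathrm{polylog}\,M)$-learns halfspaces on $\{-M,\dots,M\}^M$ with time and inverse tolerance $2^{\mathrm{polylog}\,M}$. Then constant-depth circuits of size $\mathrm{poly}(n)$ are PAC learnable under every distribution in time $2^{\mathrm{polylog}\,n}\,\mathrm{poly}(1/\xi)$, where $\xi$ is the target error.*

Already for DNF formulas, the algorithm of [KS04] takes time $2^{\tilde O(n^{1/3})}$.

*Proof.* For every such circuit and every input distribution, some real polynomial of degree $\mathrm{polylog}\,n$ agrees with the circuit on a set of mass at least $1-1/n$ [BRS91, T93]. The set where this polynomial equals $1$ is a flat in the space of monomials of that degree. That space has dimension $2^{\mathrm{polylog}\,n}$.

The weak learner in the proof of Theorem 4.1 tolerates error $\alpha=1/\mathrm{polylog}\,n$, which exceeds $1/n$ for large $n$. The embedded examples have integer coordinates of absolute value at most $k=\mathrm{polylog}\,n$. So we have a weak learner under every distribution, and Fact 3.2 finishes the proof. ∎

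Finally, the reduction also applies when $\mathrm{OPT}$ is large. Agnostic and reliable learners for conjunctions are known to yield DNF learners [KSS94, KKM12]. For SQ algorithms, tolerating Massart noise is already enough.

**Corollary 6.3.** *Suppose an SQ algorithm learns monotone conjunctions on $2n$ variables with $\eta$-Massart noise to error $\mathrm{OPT}+\eta/(4S^2)$, with time and inverse tolerance at most $T$. Then $S$-term DNF formulas on $n$ variables are PAC learnable under every distribution in time $\mathrm{poly}(T,S,n,1/\xi)$.*

*Proof.* Add the negations of all variables as coordinates. Under any distribution on which both labels occur, some term $f$ of the formula has $a=0$ and $1-b\ge1/S$.

Take $s=1$, $t=2$ and $\tau=\min\{1/T,\eta/(2S^2)\}$, so that $p=\eta/2$. By Proposition 4.2, the distribution $\Phi(D^*)$ has $\mathrm{OPT}\le p-\eta/(2S^2)$. The algorithm therefore achieves error at most $p-\tau/2$ on it. Lemma 4.3 gives a weak learner, and Fact 3.2 applies. ∎

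## Appendix A: Proof of Lemma 5.2

Let $D^*_v$ and $D^0_v$ be the distributions of Section 4 for $f_v$ and $D_\pm=(1\pm\chi_v)U$. Each $\Phi(D_v^*)$ is $\eta$-Massart with $\mathrm{OPT}\le\zeta\eta$. Let $D^U$ draw $x\sim U^{\otimes k}$ and an independent label with $\mathbb P[y=1]=p$. This distribution does not depend on $v$.

Fix a query $\phi$. For an entry $l$ and a label $y$, put
$$\beta_{l,y}(v)=\mathbb E_{x_{-l}\sim U^{\otimes(k-1)}}\Bigl|\,\mathbb E_{x_l\sim U}\,\phi(x,y)\chi_v(x_l)\Bigr|.$$
The inequalities of Jensen and Bessel give $\sum_v\beta_{l,y}(v)^2\le1$.

We have $D_+-D_-=2\chi_vU$, $Q_l\le2^{k-1}U^{\otimes(k-1)}$ and $t\ge2$. Proposition 4.2 therefore yields
$$|\mathbb E_{D_v^*}\phi-\mathbb E_{D_v^0}\phi|\le\tau/8+2^{k-1}\sum_l\beta_{l,-1}(v).$$
Replacing $D_+$ by $U$ one entry at a time yields
$$|\mathbb E_{D^0_v}\phi-\mathbb E_{D^U}\phi|\le2^{k-1}\sum_{l,y}\beta_{l,y}(v).$$
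Put $\beta(v)=2^k\sum_{l,y}\beta_{l,y}(v)$. By the two bounds above and Cauchy–Schwarz,
$$|\mathbb E_{D^*_v}\phi-\mathbb E_{D^U}\phi|\le\tau/8+\beta(v),\qquad\sum_v\beta(v)^2\le4^k(2k)^2.$$
Say that $\phi$ *detects* $v$ if $\beta(v)\ge\tau/4$. A query detects at most $64k^24^k/\tau^2$ indices. For every other index, its expectations under $D_v^*$ and $D^U$ differ by less than $\tau/2$.

Let the oracle for $D_v^*$ return $\mathbb E_{D^U}\phi$ whenever that answer is valid, and the exact expectation otherwise. Fix the algorithm's coins, and consider the run in which every answer is $\mathbb E_{D^U}\phi$, stopped if it asks more than $q$ queries. Record its queries and, if it outputs a hypothesis, the error indicator of that hypothesis.

Suppose none of these at most $q+1$ functions detects $v$. Then this is also the run on $D_v^*$. Its output has error at least $p$ on $D^U$, and hence error greater than $p-\tau/2\ge(1-\epsilon)\eta$ on $D_v^*$. So the algorithm fails on $v$.

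For each choice of coins, the algorithm thus succeeds on at most $(q+1)\cdot64k^24^k/\tau^2$ indices. On average over the coins it succeeds on at least $2N/3$ of them. Comparing the two counts proves the lemma. ∎
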